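# Minimax Regret of PageRank Bandits for Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a PageRank bandit, the value of a candidate link comes from diffusing unknown node rewards over a graph that changes as the learner acts. Ban et al. stated the regret bound $\widetilde O\big(\sqrt{\tilde dkT\max(\tilde d,S^2)}\big)$ for $T$ rounds and $k$ candidates. Here $\tilde d$ is the effective dimension of the neural tangent kernel and $S$ is the norm of the reward function. We give an algorithm whose regret is, with high probability,

$$\widetilde O\Big(\sqrt T\,\big(\tilde d^{\,2}\min(k,\tilde d)+\tilde dS^2\big)^{1/4}\Big),$$

however the graph responds to past rewards. For every damping factor in $(0,1)$, we prove that this rate is optimal up to logarithms at polynomially long horizons. We also determine the minimax rate when the learner observes only undiffused node rewards. The main algorithm is explicit, but we do not have a polynomial-time implementation.

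## 1 Introduction

Online link prediction asks a learner to propose one link at a time and to learn from whether that link forms. Node features and graph structure both carry information about the outcome. Ban et al. [5] combined them by applying PageRank to an unknown function of the node contexts, and stated a regret bound for their algorithm PRB.

Two features of this model stand in the way of a sharp bound. First, successful predictions become edges. Later reward functions therefore depend on earlier noise even when all contexts are fixed in advance, which breaks the independence behind the sharpest bounds for finitely many arms [4, 17]. Second, diffusion can copy the context of one hub into every candidate, whereas $\tilde d$ measures the contexts before diffusion. We address both, with the following contributions.

**Algorithm.** We propose Spectral PageRank Bandits (SPRB). It splits the reward vector into orthogonal blocks, using the singular values of the PageRank matrix weighted by the sampling distribution. A block of rank $h$ is attenuated by at least a factor $\sqrt h$. SPRB learns each block at its own resolution, so that this attenuation pays for the rank.

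**Theoretical Analysis.** We reduce the factor multiplying $\sqrt T$ in [5] to at most its square root, up to logarithms. The term involving $S$ loses all polynomial dependence on $k$. No lower bound on the eigenvalues of the kernel matrix is needed.

**Optimality.** We prove a matching lower bound using simple undirected graphs and the neural tangent kernel (NTK) itself. With undiffused feedback, we show that the minimax rate becomes $\widetilde\Theta\big(\tilde d^{1/3}T^{2/3}+(\tilde dS^2)^{1/5}T^{3/5}\big)$.

## 2 Related Work

**Contextual Bandits.** Confidence ellipsoids [1, 20] and reductions to online regression [11] tolerate features that depend on past rewards. Layered elimination [4, 17] has a better dependence on dimension but does not tolerate such features.

The closest work is by Jin [13]. For adaptively chosen sets of $k$ actions in dimension $n$, with $k$ at most polynomial in $n$, Jin proves that the minimax regret is $\widetilde\Theta(\min(k,n)^{1/4}\sqrt{nT})$. We borrow two ideas from that paper. One is to widen confidence intervals in exchange for a smaller class of experts. The other is the Gaussian construction behind its lower bound, which is our Lemma D.3. Our spectral decomposition is what gives a sharp bound in terms of $S$ and the undiffused kernel matrix.

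Several other tools have precedents. Our aggregation of convex sets is a Euclidean relative of the estimator of Appel and Kosoy [3]. Truncation follows Catoni [7], whose estimator was brought to kernel bandits in [6]. Perturbed ridge estimates appear in ensemble sampling [16], and leverage bonuses in [21]. Our randomized fixed point is an instance of outgoing minimax [10], also studied as an expected variational inequality [19]. The exponent $2/3$ for costly observations is familiar from partial monitoring [14].

**Link Prediction Models.** PageRank is a classical link score [15]. The sequential model studied here is from [5]. Graphs also enter kernel bandits through Laplacian regularization [18]. In our setting the graph acts on the rewards themselves and changes during play.

## 3 Problem Definition

Fix a damping factor $\alpha\in[0,1)$. In round $t\in[T]$, the learner sees an undirected graph $G_{t-1}$, a serving node, and $k\ge2$ candidate nodes with unit contexts $x_{t,1},\dots,x_{t,k}$. An unknown function $y$ defines the vector $\mathbf y_t=(y(x_{t,i}))_i\in[0,1]^k$. As in the algorithm and proof of [5], other nodes carry no initial mass.

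Let $P_t$ be the random walk matrix of $G_{t-1}$, with zero rows at isolated nodes. Let $M_t$ be the submatrix of $(1-\alpha)(I-\alpha P_t)^{-1}$ indexed by the candidates. Its entries are nonnegative and its row sums are at most one. The values of the candidates are

$$\mathbf v_t^*=M_t\mathbf y_t .$$

The learner chooses $i_t$ and observes $r_t\in\{0,1\}$ with conditional mean $\mathbf v_t^*[i_t]$. If $r_t=1$, the chosen node is linked to the serving node. The pseudo-regret is

$$\mathbf R_T=\sum_{t=1}^T\Big(\max_i\mathbf v_t^*[i]-\mathbf v_t^*[i_t]\Big).$$

The function $y$ and the contexts are fixed before play, and the contexts are revealed round by round. The serving node and the candidate nodes that carry these contexts may depend on $y$, on the past, and on the environment's own randomness. Our upper bounds also allow arbitrary further changes to the graph between rounds.

**Local feedback.** In this variant, $r_t$ has conditional mean $y(x_{t,i_t})$, and the regret is unchanged. The reward definition in [5] specifies the mean $\mathbf v_t^*[i_t]$, while the theorem there also identifies the reward with a variable of mean $y(x_{t,i_t})$. Our main theorem uses only the first condition, so it applies in particular when both hold. Local feedback keeps only the second.

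## 4 Proposed Algorithms

SPRB takes a kernel, a confidence level $\delta\in(0,1)$, and two numbers $\Gamma,S\ge1$. Set

$$\mathcal D=\Gamma\sqrt{\min(k,\Gamma)}+S\sqrt\Gamma,\qquad \iota=\log(8kT^2/\delta),\qquad \eta=\sqrt{\iota\mathcal D/T}.$$

Write $\mathbb B$ for the unit ball of $\mathbb R^k$, and let $\psi(x)=\max(-1,\min(x,1))$.

Online Gram–Schmidt gives vectors $\phi_{t,i}\in\mathbb R^{Tk}$ whose inner products are the kernel values of the contexts. Let $\Phi_t$ have rows $\phi_{t,i}^\top$, and put $W_t=\sum_{s\le t}\Phi_s^\top\Phi_s$. Let $\Lambda_t$ project onto the eigenvectors of $W_t$ with eigenvalue greater than $2$.

We first define a score vector $U_t(p)$ for every distribution $p$ on $[k]$ with positive entries. Quantities from an earlier round $s$ are always evaluated at the distribution $p_s$ used in that round.

**Spectral blocks.** Put $Q_t=\operatorname{diag}(p)^{1/2}M_t$, and let $E$ project onto the range of $Q_t\Phi_t\Lambda_t$. For each $F\in\{E,I-E\}$, take an orthonormal eigenbasis $f_1,f_2,\dots$ of $FQ_tQ_t^\top F$ on the range of $F$, ordered by decreasing eigenvalue. For $h$ a power of two, the block of size $h$ is the projector $\Pi_t$ onto those $f_l$ with $h\le l<2h$. It may be zero.

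We use two families of blocks, each with a matrix $B_t$ and a number $g$:

| Family | $F$ | Sizes | $B_t$ | $g$ |
|---|---|---|---|---|
| Head | $E$ | $h\le\min(k,\Gamma)$ | $\sqrt h\,\Pi_tQ_t\Phi_t$ | $\Gamma$ |
| Tail | $I-E$ | $h\le\min(k,\mathcal D)$ | $\Pi_tQ_t\Phi_t$ | $3\Gamma/h$ |

There are at most $2\log_2(2k)$ blocks, identified across rounds by family and size. Let $\Pi_t^0$ project onto the unused tail eigenvectors. For each block, define

$$a_{t,i}=\Pi_te_i/\sqrt{p[i]},\qquad A_t=I+\sum_{s\le t}B_s^\top B_s,\qquad\beta=\sqrt{\mathcal D/g}.$$

The block's observation in round $t$ will be $o_t=r_ta_{t,i_t}$.

**Aggregating convex sets.** An aggregator has a prior $\pi$ on experts $\omega$, and weights starting from $w_0\equiv1$. Given nonempty closed convex sets $\mathcal K_t(\omega)\subseteq\mathbb B$, it outputs the minimum-norm point

$$u_t\in\arg\min_{u\in\mathbb R^k}\int\operatorname{dist}(u,\mathcal K_t(\omega))^2\,w_{t-1}(\omega)\,d\pi(\omega).$$

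On receiving $o_t$, it sets

$$q_t(\omega)=\frac{\operatorname{proj}_{\mathcal K_t(\omega)}(u_t)-u_t}{48},\qquad w_t=w_{t-1}\exp\big(\psi(\langle q_t,o_t-u_t\rangle)-8\|q_t\|^2\big).\tag{4.1}$$

Each block runs two aggregators. The first has a standard Gaussian prior on $\mathbb R^{Tk}$ and uses the singletons $\{\operatorname{proj}_{\mathbb B}(B_t\omega)\}$. Call its output $\bar m_t$.

The second has a standard Gaussian prior on $\omega=(\omega_0,\dots,\omega_T)\in\mathbb R^{Tk}\times(\mathbb R^k)^T$. Define

$$\tilde\vartheta_t(\omega)=A_t^{-1}\Big(\beta\omega_0+\sum_{s\le t}B_s^\top(\bar m_s+\beta\omega_s)\Big),\qquad \sigma_{t,i}=\beta\sqrt{2\iota}\,\|B_t^\top a_{t,i}\|_{A_t^{-1}},$$

$$\mathcal K_t(\omega)=\big\{z\in\mathbb B:\ |\langle a_{t,i},z-B_t\tilde\vartheta_t(\omega)\rangle|\le\sigma_{t,i}\text{ for all }i\big\}.\tag{4.2}$$

An empty set is replaced by $\mathbb B$. Call the output $\hat m_t$.

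**Exploitation and exploration.** The estimate and the bonus of candidate $i$ are

$$\hat{\mathbf v}_t[i]=\sum_{\text{blocks}}\langle a_{t,i},\hat m_t\rangle,\qquad \mathbf b_t[i]=\sum_{\text{blocks}}\Big(2\sigma_{t,i}+\frac{\eta\|a_{t,i}\|^2}{h}\Big)+\frac{S\|\Phi_t^\top Q_t^\top\Pi_t^0e_i\|}{\sqrt{p[i]}}.$$

The score $U_t(p)$ is $\hat{\mathbf v}_t+\mathbf b_t$ with entries clipped to $[0,1]$. Evaluating it does not change any weights. The score may be discontinuous in $p$, so Algorithm 1 finds a randomized fixed point.

> **Algorithm 1: SPRB.** For $t=1,\dots,T$:
> 1. Observe the graph, candidates and contexts. Compute $M_t$, $\Phi_t$ and $\Lambda_t$.
> 2. Start from the uniform distribution $p^1$. For $s<T$, set $p^{s+1}[i]\propto p^s[i]\exp\big(\sqrt{8\log k/T}\;U_t(p^s)[i]\big)$.
> 3. Draw $p_t$ uniformly from the list $p^1,\dots,p^T$.
> 4. Draw $i_t\sim p_t$ and observe $r_t$.
> 5. Update all aggregators by (4.1), using the quantities evaluated at $p_t$.

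**Variant for local feedback.** Appendix B gives a separate algorithm for local feedback, which runs in polynomial time.

## 5 Regret Analysis

**Definition 5.1 (NTK [12]).** For unit vectors $x,x'$, put $s_0=h_0=\langle x,x'\rangle$. For $l\in[L]$, put

$$s_l=\frac{\sqrt{1-s_{l-1}^2}+(\pi-\arccos s_{l-1})s_{l-1}}{\pi},\qquad h_l=\frac{\pi-\arccos s_{l-1}}{\pi}h_{l-1}+s_l .$$

The depth-$L$ ReLU kernel is $\kappa(\langle x,x'\rangle)=(h_L+s_L)/2$. Let $\mathbf H$ be its matrix on all $Tk$ contexts, let $\mathbf y$ stack the vectors $\mathbf y_t$, and let $\tilde d=\log\det(I+\mathbf H)/\log(1+Tk)$.

**Assumption 5.1.** We have $\log\det(I+\mathbf H)\le\Gamma$, $\mathbf y\in\operatorname{range}(\mathbf H)$, and $\mathbf y^\top\mathbf H^+\mathbf y\le S^2$.

The range condition is automatic under the assumption $\mathbf H\succ0$ of [5].

**Theorem 5.1.** *Under Assumption 5.1, for every $\alpha\in[0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

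$$\mathbf R_T\le C\log(2k)\sqrt{\iota\,T\Big(\Gamma\sqrt{\min(k,\Gamma)}+S\sqrt\Gamma\Big)},$$

*where $C$ is an absolute constant.*

Taking $\Gamma$ of order $\tilde d\log(1+Tk)$ gives the rate in the abstract. The table compares bounds on $\mathbf R_T^2/T$, without logarithms, for $\tilde d,S\ge1$.

| Method | $\mathbf R_T^2/T$ | At $k=\tilde d=S=N$ |
|---|---|---|
| PRB, as stated in [5] | $k\tilde d(\tilde d+S^2)$ | $N^4$ |
| Confidence ellipsoids [1, 20] | $\tilde d(\tilde d+S^2)$ | $N^3$ |
| SquareCB [11] with tuned kernel regression | $k(\tilde d+S\sqrt{\tilde d})$ | $N^{5/2}$ |
| **Theorem 5.1** | $\tilde d\sqrt{\min(k,\tilde d)}+S\sqrt{\tilde d}$ | $N^{3/2}$ |

The middle rows come from running those methods on the features $M_t\Phi_t$. Jin's theorem [13] depends on the ambient dimension, which can be $Tk$ here. Substituting log-determinants into its trade-off suggests the value $\sqrt k\,(\tilde d+S\sqrt{\tilde d})$. Even that extension would lose a factor $\sqrt k$ in the second term.

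The next result shows that both of our terms are necessary.

**Theorem 5.2.** *Fix $\alpha\in(0,1)$ and $L$. There are $c,C>0$, depending only on $\alpha$ and $L$, with the following property. Suppose*

$$k\ge4,\qquad S\ge C,\qquad \bar d:=\Gamma/\log(Tk)\ge C,\qquad T\ge C\max(\Gamma^{13},S\sqrt\Gamma).\tag{5.1}$$

*For every learner, there is an instance satisfying Assumption 5.1, with contexts of a suitable dimension, on which*

$$\mathbb E\mathbf R_T\ge c\sqrt{T\Big(\bar d\sqrt{\min(k,\bar d)}+S\sqrt\Gamma\Big)}.$$

For $\alpha=0$ and constant $S$, layered elimination attains $\widetilde O(\sqrt{\tilde dT})$ [17]. Our contexts are fixed in advance, so the extra factor $\min(k,\tilde d)^{1/4}$ is caused by the graph.

**Theorem 5.3.** *Consider local feedback, and put $\mathcal R=\Gamma^{1/3}T^{2/3}+(S^2\Gamma)^{1/5}T^{3/5}$. Under Assumption 5.1, Algorithm 2 has $\mathbf R_T=O(\iota\log(2k)\mathcal R)$ with probability at least $1-\delta$. Under the conditions of Theorem 5.2, every learner has*

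$$\mathbb E\mathbf R_T\ge c\big(\bar d^{1/3}T^{2/3}+(S^2\Gamma)^{1/5}T^{3/5}\big)$$

*on some instance satisfying Assumption 5.1.*

Thus a $\sqrt T$ guarantee cannot follow from the condition $\mathbb Er_t=y(x_{t,i_t})$ alone. The three theorems are proved in Appendices C, D and E.

## 6 Conclusion

We determined the minimax regret of PageRank bandits, up to logarithms and at polynomially long horizons, jointly in $T$, $k$, $\tilde d$ and $S$. The upper bound holds for graphs that react arbitrarily to past rewards. Observing undiffused rewards changes the leading exponent of $T$ from $1/2$ to $2/3$.

## A Limitations

Theorem 5.1 concerns a new algorithm that uses the kernel directly. It is not a sharper analysis of PRB. SPRB needs the bounds $\Gamma$ and $S$, and it evaluates high-dimensional integrals for which we have no efficient method. We report no experiments. Like other bounds in terms of $\tilde d$, ours can be vacuous on unfavorable contexts [9].

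The factor $\min(k,\bar d)^{1/4}$ in Theorem 5.2 uses adaptively selected candidate nodes. We do not know whether it remains necessary when the learner's own links are the only source of adaptivity. The exponent $13$ in (5.1) is not optimized.

## B Variant Algorithm

Assume $\mathcal R\le T$, since otherwise the upper bound of Theorem 5.3 is trivial. Put

$$\epsilon=\mathcal R/T,\qquad\lambda=\min\big(1,\sqrt{\Gamma/\epsilon}/S\big),\qquad J=\lfloor\log_2k\rfloor+1,\qquad k_j=\lfloor k/2^j\rfloor .$$

> **Algorithm 2: Local feedback.** In round $t$, start with $\mathcal C_{t,0}=[k]$.
> 1. For $j=0,\dots,J-1$, set
> $$A_{t,j}=\lambda I+\sum_{s\le t}\sum_{i\in\mathcal C_{s,j}}\phi_{s,i}\phi_{s,i}^\top,\qquad\tau_{t,j}=\sum_{i\in\mathcal C_{t,j}}\|\phi_{t,i}\|^2_{A_{t,j}^{-1}}.$$
> Let $\mathcal C_{t,j+1}$ contain the $k_{j+1}$ members of $\mathcal C_{t,j}$ with the largest terms in the last sum.
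> 2. For $i\in\mathcal C_{t,j}\setminus\mathcal C_{t,j+1}$, set $\hat{\mathbf y}_t[i]=\varrho^{-1}\sum_{s<t}\psi(\varrho X_s)$, where $\varrho=\sqrt{\iota\epsilon/(2J\tau_{t,j})}$ and
> $$X_s=\frac{Jk_j}{\epsilon}\,\phi_{t,i}^\top A_{t,j}^{-1}\phi_{s,i_s}\,r_s\,\mathbf 1\{\text{round }s\text{ explored level }j\}.$$
> 3. With probability $\epsilon$, explore a uniformly random level $j$ by playing a uniform member of $\mathcal C_{t,j}$. Otherwise play a maximizer of $M_t\hat{\mathbf y}_t$.

## C Proof of Theorem 5.1

### C.1 Preliminaries

In this appendix, $\lesssim$ hides absolute constants. Let $\Phi$ stack the matrices $\Phi_t$, and put $\theta=\Phi^\top\mathbf H^+\mathbf y$. Then $\mathbf y_t=\Phi_t\theta$ and $\|\theta\|\le S$.

We use two elementary inequalities. For all real $x$,

$$e^{\pm\psi(x)}\le1\pm x+x^2.\tag{C.1}$$

For matrices $0\prec V_0\preceq\dots\preceq V_T$, applying $1-x\le-\log x$ to eigenvalues gives

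$$\sum_t\operatorname{tr}\big(V_t^{-1}(V_t-V_{t-1})\big)\le\log\det V_T-\log\det V_0.\tag{C.2}$$

Write $\mathbb E_t$ for expectation given everything up to and including the draw of $p_t$. For each block, put $m_t=\Pi_t\operatorname{diag}(p_t)^{1/2}\mathbf v_t^*\in\mathbb B$. Then $m_t=B_t\vartheta$, where $\vartheta=\theta/\sqrt h$ for a head block and $\vartheta=\theta$ for a tail block. Direct calculation gives

$$\sum_ip_t[i]\,a_{t,i}a_{t,i}^\top=\Pi_t,\qquad\mathbb E_to_t=m_t,\qquad\mathbb E_t\langle q,o_t\rangle^2\le\|q\|^2\quad\text{for all }q.\tag{C.3}$$

**Lemma C.1 (Spectral blocks).** *On every trajectory, the block projectors and $\Pi_t^0$ sum to $I$. Every block satisfies*

$$\log\det A_T\le g,\qquad h\le\mathcal D,\qquad hg\,(g+\|\vartheta\|^2+1)\le9\mathcal D^2.$$

*Moreover, $\sum_t\|\Pi_t^0Q_t\Phi_t\|_F^2\le3\Gamma/\mathcal D$.*

*Proof.* We have $\log\det(I+W_t)\le\log\det(I+\mathbf H)\le\Gamma$, so $\operatorname{rank}\Lambda_t\le\Gamma$. Hence $\operatorname{rank}E\le\min(k,\Gamma)$, and the head blocks sum to $E$. The tail blocks and $\Pi_t^0$ sum to $I-E$ by definition.

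The rows of $M_t$ have Euclidean norm at most one, so $\|Q_t\|_F\le1$. The $l$-th eigenvalue of $FQ_tQ_t^\top F$ is therefore at most $1/l$. Unused tail eigenvectors have $l>\mathcal D$. It follows that

$$\|\Pi_tQ_t\|_{\rm op}^2\le1/h,\qquad\|\Pi_t^0Q_t\|_{\rm op}^2\le1/\mathcal D.$$

For a head block, this gives $B_t^\top B_t\preceq\Phi_t^\top\Phi_t$, so $\log\det A_T\le\Gamma$.

For a tail block, $\Pi_tQ_t\Phi_t\Lambda_t=0$ by the definition of $E$. Since $I-\Lambda_t\preceq3(I+W_t)^{-1}$, inequality (C.2) gives

$$\log\det A_T\le\sum_t\|B_t\|_F^2\le\frac1h\sum_t\|\Phi_t(I-\Lambda_t)\|_F^2\le\frac{3\Gamma}h.$$

The same bound on the Frobenius norms applies to $\Pi_t^0$, with $\mathcal D$ in place of $h$.

Finally, $h\le\mathcal D$ by construction. The product $hg(g+\|\vartheta\|^2+1)$ is at most $2\min(k,\Gamma)\Gamma^2+\Gamma S^2$ for a head block, and at most $9\Gamma^2+6\Gamma S^2$ for a tail block. ∎

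**Lemma C.2 (Aggregation).** *For each aggregator, with probability at least $1-e^{-\iota}$, the following holds simultaneously for all probability measures $\nu$:*

$$\int\sum_t\operatorname{dist}(u_t,\mathcal K_t)^2d\nu\le2\int\sum_t\operatorname{dist}(m_t,\mathcal K_t)^2d\nu+384\big(\operatorname{KL}(\nu\|\pi)+\iota\big).$$

*Proof.* Squared distance to a closed convex set $\mathcal K$ is convex, with gradient $2(u-\operatorname{proj}_{\mathcal K}u)$. Stationarity of $u_t$ gives $\int q_tw_{t-1}d\pi=0$. Thus $u_t$ is an average of points of $\mathbb B$, and $\|q_t\|\le1/24$.

Put $X_t=\langle q_t,o_t-u_t\rangle$ and $\bar X_t=\mathbb E_tX_t=\langle q_t,m_t-u_t\rangle$. By (C.3), $|\bar X_t|\le1/12$ and $\mathbb E_tX_t^2\le4\|q_t\|^2$. By (C.1),

$$\mathbb E_te^{\psi(X_t)}\le1+\bar X_t+4\|q_t\|^2\le(1+\bar X_t)e^{8\|q_t\|^2}.$$

Since $\int\bar X_tw_{t-1}d\pi=0$, the process $\int w_td\pi$ is a supermartingale. By the other sign in (C.1), so is $\int w_t'd\pi$, where

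$$w_t'=\exp\sum_{s\le t}\big(-\psi(X_s)+\bar X_s-4\|q_s\|^2\big).$$

Cauchy–Schwarz gives $\mathbb E\int\sqrt{w_Tw_T'}\,d\pi\le1$. By Markov's inequality, this integral is at most $e^\iota$ with probability at least $1-e^{-\iota}$. On that event, the variational inequality $\int f\,d\nu\le\operatorname{KL}(\nu\|\pi)+\log\int e^fd\pi$ gives, for every $\nu$,

$$\int\sum_t\big(\bar X_t-12\|q_t\|^2\big)d\nu\le2\big(\operatorname{KL}(\nu\|\pi)+\iota\big).$$

Write $d=\operatorname{dist}(u_t,\mathcal K_t)$ and $d'=\operatorname{dist}(m_t,\mathcal K_t)$. Convexity gives $\bar X_t\ge(d^2-d'^2)/96$, and $12\|q_t\|^2=d^2/192$. Each summand is therefore at least $(d^2-2d'^2)/192$. ∎

### C.2 Regret analysis

Fix a trajectory on which Lemma C.2 holds for all aggregators. The lemma is uniform in $\nu$, so we may choose $\nu$ as a function of the entire trajectory. This is how the proof handles an adaptive graph.

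**Lemma C.3.** *Every block satisfies $\sum_t\|\bar m_t-m_t\|^2\lesssim g+\|\vartheta\|^2+\iota$.*

*Proof.* Apply Lemma C.2 to the first aggregator with $\nu=\mathcal N(\vartheta,A_T^{-1})$. By Lemma C.1,

$$2\operatorname{KL}(\nu\|\pi)=\|\vartheta\|^2+\operatorname{tr}(A_T^{-1}-I)+\log\det A_T\le\|\vartheta\|^2+g.$$

Projection onto $\mathbb B$ does not increase the distance to $m_t$. Hence

$$\int\sum_t\operatorname{dist}(m_t,\mathcal K_t)^2d\nu\le\int\sum_t\|B_t(\omega-\vartheta)\|^2d\nu=\operatorname{tr}(I-A_T^{-1})\le g.$$

The sets are singletons, so $\|\bar m_t-m_t\|^2\le2\operatorname{dist}(\bar m_t,\mathcal K_t)^2+2\operatorname{dist}(m_t,\mathcal K_t)^2$. Sum over $t$ and integrate. ∎

**Lemma C.4.** *For every block, there are numbers $\varepsilon_t\ge0$ with $h\sum_t\varepsilon_t^2\lesssim\iota\mathcal D$ and*

$$|\langle a_{t,i},\hat m_t-m_t\rangle|\le2\sigma_{t,i}+\|a_{t,i}\|\varepsilon_t\qquad\text{for all }t,i.$$

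*Proof.* Consider the second aggregator. Obtain $\nu$ from its prior by shifting $\omega_0$ by $\vartheta/\beta$ and each $\omega_s$ by $(m_s-\bar m_s)/\beta$. By Lemma C.3,

$$\operatorname{KL}(\nu\|\pi)=\frac{\|\vartheta\|^2+\sum_s\|m_s-\bar m_s\|^2}{2\beta^2}\lesssim\frac{g(g+\|\vartheta\|^2+\iota)}{\mathcal D}.$$

Lemma C.1 then gives $h(\operatorname{KL}(\nu\|\pi)+\iota)\lesssim\iota\mathcal D$.

The trajectory is fixed, so $B_s$, $\bar m_s$ and $a_{t,i}$ do not depend on the integration variable $\omega$. Since $m_s=B_s\vartheta$, the law of $\tilde\vartheta_t$ under $\nu$ is exactly $\mathcal N(\vartheta,\beta^2A_t^{-1})$.

Let $\Omega_0$ be the set of $\omega$ for which $m_t$ satisfies the inequalities in (4.2) for every $t$. A Gaussian tail bound gives

$$\nu(\Omega_0^c)\le2kTe^{-\iota}\le1/(4T).$$

Distances within $\mathbb B$ are at most $2$, so $\int\sum_t\operatorname{dist}(m_t,\mathcal K_t)^2d\nu\le1$. By Lemma C.2 and $\nu(\Omega_0)\ge1/2$, some $\omega\in\Omega_0$ satisfies

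$$h\sum_t\varepsilon_t^2\lesssim\iota\mathcal D,\qquad\varepsilon_t:=\operatorname{dist}(\hat m_t,\mathcal K_t(\omega)).$$

Both $m_t$ and the projection of $\hat m_t$ onto $\mathcal K_t(\omega)$ satisfy the inequalities in (4.2). The triangle inequality finishes the proof. ∎

**Lemma C.5.** *There are $\xi_t\ge0$ such that $|\hat{\mathbf v}_t[i]-\mathbf v_t^*[i]|\le\mathbf b_t[i]+\xi_t$ for all $t,i$, and*

$$\sum_t\big(\langle p_t,\mathbf b_t\rangle+\xi_t\big)\lesssim\log(2k)\sqrt{\iota T\mathcal D}.$$

*Proof.* The projectors sum to $I$, so

$$\mathbf v_t^*[i]=\sum_{\text{blocks}}\langle a_{t,i},m_t\rangle+\frac{e_i^\top\Pi_t^0Q_t\Phi_t\theta}{\sqrt{p_t[i]}}.$$

The last term is bounded in absolute value by the last term of $\mathbf b_t[i]$. Apply Lemma C.4 together with $\|a\|\varepsilon\le\eta\|a\|^2/h+h\varepsilon^2/(4\eta)$. This proves the first claim with $\xi_t=\sum_{\text{blocks}}h\varepsilon_t^2/(4\eta)$.

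Each block contributes $O(\iota\mathcal D/\eta)=O(\sqrt{\iota T\mathcal D})$ to $\sum_t\xi_t$. For its bonus, use Cauchy–Schwarz, (C.3), (C.2) and Lemma C.1:

$$\sum_{t,i}p_t[i]\sigma_{t,i}\le\beta\sqrt{2\iota T\sum_t\operatorname{tr}(B_tA_t^{-1}B_t^\top)}\le\beta\sqrt{2\iota Tg}=\sqrt{2\iota T\mathcal D},$$

$$\frac\eta h\sum_{t,i}p_t[i]\|a_{t,i}\|^2=\frac\eta h\sum_t\operatorname{rank}\Pi_t\le\eta T=\sqrt{\iota T\mathcal D}.$$

The last term of the bonus contributes at most

$$S\sum_t\|\Pi_t^0Q_t\Phi_t\|_F\le S\sqrt{3T\Gamma/\mathcal D}\le\sqrt{3T\mathcal D}.$$

Summing over the blocks proves the second claim. ∎

**Proof of Theorem 5.1.** Write $U_t=U_t(p_t)$, and let $i_t^*$ maximize $\mathbf v_t^*$. Since $\mathbf v_t^*\in[0,1]^k$, Lemma C.5 gives

$$\mathbf v_t^*[i]-\xi_t\le U_t[i]\le\mathbf v_t^*[i]+2\mathbf b_t[i]+\xi_t.$$

The regret in round $t$ is therefore at most $Z_t+2\langle p_t,\mathbf b_t\rangle+2\xi_t$, where

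$$Z_t=U_t[i_t^*]-\langle p_t,U_t\rangle+\langle p_t,\mathbf v_t^*\rangle-\mathbf v_t^*[i_t]\in[-2,2].$$

Exponential weights with rate $\sqrt{8\log k/T}$ has regret at most $\sqrt{(T/2)\log k}$ on every sequence of $T$ gain vectors in $[0,1]^k$ [8, Theorem 2.2]. Apply this to Step 2. The index $i_t^*$ is determined before Step 3. Conditionally on everything before that step, $Z_t$ thus has mean at most $\sqrt{\log k/T}$.

Azuma's inequality gives $\sum_tZ_t\lesssim\sqrt{\iota T}$ with probability at least $1-e^{-\iota}$. There are at most $4k$ aggregators, so the total failure probability is at most $(4k+1)e^{-\iota}\le\delta$. Lemma C.5 completes the proof. ∎

## D Proof of Theorem 5.2

### D.1 Preliminaries

Constants may now depend on $\alpha$ and $L$, and auxiliary symbols are local to this appendix. Small constants $c$ are fixed first, and the constant in (5.1) is then taken large. Definition 5.1 shows that $\kappa$ is continuous and that $0\le\kappa(0)<\kappa(1)$. Put $b_0=(\kappa(1)-\kappa(0))/2$.

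**Lemma D.1 (Contexts).** *For $0<b\le b_0$ and any $n$, there are unit contexts $x_\star,x_0,\dots,x_n$ with the following property. Let $y(x_\star)=3/4$, $y(x_0)=1/4$, and $y(x_j)=1/4+\Delta_j$ for $j\ge1$. Any sequence of these contexts in which $x_j$ occurs $N_j$ times has $\mathbf y\in\operatorname{range}(\mathbf H)$ and*

$$\mathbf y^\top\mathbf H^+\mathbf y\le\frac1{b_0}+\frac{\sum_j\Delta_j^2}b,\qquad\log\det(I+\mathbf H)\le O(\log(Tk))+\sum_{j\ge1}\log(1+bN_j).$$

*Proof.* Choose $s\in(0,1)$ with $\kappa(s)=\kappa(1)-b$. Take $x_j=\sqrt s\,e+\sqrt{1-s}\,e_j$, where $x_\star,e,e_0,\dots,e_n$ are orthonormal. The kernel is represented by $x_j\mapsto(\mathbf c_0,\sqrt b\,e_j)$ and $x_\star\mapsto(\mathbf c_1,0)$, where $\mathbf c_0,\mathbf c_1\in\mathbb R^2$ have Gram matrix

$$\begin{pmatrix}\kappa(1)-b&\kappa(0)\\ \kappa(0)&\kappa(1)\end{pmatrix}\succeq b_0I.$$

Fit the values $1/4$ and $3/4$ in the first two coordinates, and fit the $\Delta_j$ in the others. This gives the norm bound. The determinant of a positive definite matrix is at most the product of its diagonal entries. Applying this in feature space gives the second bound. ∎

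Divide the candidates into *anchors* and *mixers*. Give each mixer $i$ a probability vector $w_i$ on the anchors, and put $\chi=\alpha^2/(2-\alpha^2)\in(0,1)$.

**Lemma D.2 (Graphs).** *For every $\varepsilon>0$, there is a finite list of simple graphs with the following property. For every such division and weights, one graph on the list satisfies, up to error $\varepsilon$ and for all $\mathbf y_t\in[0,1]^k$,*

$$\mathbf v_t^*[j]=\frac{\mathbf y_t[j]}{1+\alpha}\ \text{ for anchors},\qquad\mathbf v_t^*[i]=\frac{(1-\chi)\mathbf y_t[i]+\chi\sum_jw_{ij}\mathbf y_t[j]}{1+\alpha}\ \text{ for mixers}.$$

*Proof.* Round each $w_i$ to a probability vector with entries in $m^{-1}\mathbb Z$. Join mixer $i$ to anchor $j$ by $mw_{ij}$ paths of length two, and attach $m^2$ leaves to each anchor.

The candidates form one side of a bipartite graph. Hence $\mathbf v_t^*=(1-\alpha)\mathbf y_t+\alpha^2R\mathbf v_t^*$, where $R$ is the two-step transition matrix. For mixers, $R_{ii}=1/2$ and $R_{ij}=w_{ij}/2$. For anchors, $R_{jj}\ge1-k/m$. Letting $m\to\infty$ and solving gives the formulas. The convergence is uniform because $\alpha<1$. ∎

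Take $\varepsilon=T^{-3}$. Let $G_0$ consist of $T$ copies of every graph on the list, together with $T$ isolated serving nodes. Each round uses a fresh copy and a fresh serving node, so inserted edges never affect later rounds.

By coupling, the approximation changes expected regret by $O(1/T)$. We therefore treat the formulas as exact. Spare candidates and spare rounds are filled with anchors of context $x_0$.

The next lemma is Jin's construction [13]. We include a proof because we need the stated bound on the features.

**Lemma D.3 (Gaussian game).** *Let $K$ exceed an absolute constant $K_0$, and let $\ell\ge1$. Put $B=\lfloor\sqrt K/5\rfloor$ and $\Delta=10^{-3}\sqrt{K/\ell}$. Let $\theta\sim\mathcal N(0,I_{2K})$, and let an arm $z$ give reward $\mathcal N(\langle z,\theta\rangle,1)$. There is an adaptive rule presenting $K$ arms per round, each with $\|z\|_1\le6K^{1/4}\Delta$, under which every learner has expected regret at least $B\ell\Delta/8$ in $B\ell$ rounds.*

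*Proof.* We use $B$ phases of length $\ell$. Suppose the posterior at the start of a phase is $\mathcal N(\hat\theta,\Sigma)$, with $\Sigma^{-1}\succeq I$ and $\operatorname{tr}(\Sigma^{-1}-I)<K$. At least $K+1$ eigenvalues of $\Sigma$ are at least $1/2$. There is therefore a $K\times2K$ matrix $Y$ with

$$Y\hat\theta=0,\qquad Y\Sigma Y^\top=I,\qquad\|Y\|_{\rm op}^2\le2.$$

Put $\rho=K^{-1/4}$. Draw $j^*$ uniformly from $[K]$, and draw independent standard Gaussian vectors $g_i\in\mathbb R^K$. Set $u_{j^*}=\rho Y\theta+\sqrt{1-\rho^2}g_{j^*}$, and $u_i=g_i$ otherwise. The matrix $U$ with rows $u_i^\top$ is standard Gaussian and independent of $j^*$. Reveal $U$ now, and reveal $j^*$ after the phase.

With probability at least $1/2$, we have $\|U\|_{\rm op}\le3\sqrt K$ and $\min_i\|u_i\|^2\ge K/2$. In that case present $z_i=\Delta Y^\top u_i/(\rho K)$ throughout the phase. Otherwise present zero vectors. In both cases $\|z_i\|_2\le3\sqrt2\Delta K^{-1/4}$, which gives the $\ell_1$ bound.

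After the phase the posterior is again Gaussian. The trace of its precision has grown by at most

$$\frac{\rho^2}{1-\rho^2}\|Y\|_F^2+18\ell\Delta^2K^{-1/2}<5\sqrt K.$$

The hypothesis on the posterior thus holds in all $B$ phases.

Condition on a matrix $U$ satisfying the two norm bounds, and put $\Xi=UU^\top/K$. Then $Y\theta=\rho u_{j^*}+\sqrt{1-\rho^2}\zeta$, where $\zeta$ is standard Gaussian and independent of $j^*$. Arm $i$ has mean $\Delta\Xi_{ij^*}+\nu_i$. The vector $\nu$ is centered Gaussian and independent of $j^*$, and each coordinate has standard deviation at most $3\Delta K^{-1/4}$. Also, $\Xi_{jj}\ge1/2$ and $\sum_j\Xi_{ij}^2\le81$.

Compare this phase with the experiment whose means are $\nu_i$. The divergence from that experiment, averaged over $j^*$, is at most $81\ell\Delta^2/(2K)$. By Pinsker's inequality, the average total variation is at most $0.0045$. Hence, in each round,

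$$\mathbb E\,\Xi_{i_tj^*}\le9/\sqrt K+18\cdot0.0045.$$

Comparing with arm $j^*$, the expected regret per round is at least

$$\Delta\Big(\tfrac12-0.081-9K^{-1/2}-6K^{-1/4}\sqrt{2\log(2K)}\Big)\ge\Delta/4.\qquad∎$$

### D.2 Regret analysis

**Lemma D.4.** *Under (5.1), the minimax expected regret is at least $c\sqrt{T(\bar d+S\sqrt\Gamma)}$.*

*Proof.* We concatenate independent two-armed problems, as in [2]. For each $j\in[n]$, present anchors with contexts $x_j$ and $x_0$ for $\ell=\lfloor T/n\rfloor$ rounds. Let $\Delta_j=\pm\Delta$ with independent uniform signs, where $\Delta=c\ell^{-1/2}$.

Changing one sign changes the law of its phase by divergence $O(\ell\Delta^2)$. For small $c$, the total variation is at most $1/2$. Each phase thus costs $\Omega(\ell\Delta)$ on average, and the total is $\Omega(\sqrt{nT})$.

We have $\sum_j\Delta_j^2\le2n^2/T$ and $\sum_{j\ge1}N_j\le T$. By Lemma D.1 and (5.1), Assumption 5.1 holds for both choices

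$$(b,n)=\big(b_0,\lfloor c\bar d\rfloor\big),\qquad(b,n)=\big(\Gamma/(2T),\lfloor cS\sqrt\Gamma\rfloor\big).$$

Take the choice with the larger $n$. ∎

**Proof of Theorem 5.2.** Put $K=\lfloor\min(k/5,c\bar d)\rfloor$. If $K\le K_0$, then $\min(k,\bar d)$ is bounded and Lemma D.4 suffices. Otherwise put $q=\lfloor c\bar d/K\rfloor$ and $n=2Kq$, so that $n$ has order $\bar d$. It remains to prove a lower bound of order $\sqrt{nT\sqrt K}$.

Run $q$ independent copies of Lemma D.3 consecutively, on disjoint coordinates, with $\ell=\lfloor T/(qB)\rfloor$. The resulting game has $\theta\sim\mathcal N(0,I_n)$ and $\|z\|_1\le n/\sqrt T$. Its expected regret is $\Omega(\sqrt{nT\sqrt K})$.

*Embedding.* Put $v_0=(3/4-\chi/2)/(1+\alpha)$. Choose $\tau$ with $\mathbb P(\mathcal N(0,1)>\tau)=v_0$, and let $\varphi$ be the standard Gaussian density at $\tau$.

Use Lemma D.1 with $b=b_0$ and two contexts for each coordinate $j$. Give them the values $1/4\pm\varsigma\theta_j$, where $\varsigma=(1+\alpha)\varphi n/(\chi\sqrt T)$. In each round, present the $4K$ anchors of the current copy and $K$ mixers with context $x_\star$.

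The differences of the weights on paired anchors range over the unit $\ell_1$ ball. Lemma D.2 therefore lets us give mixer $i$ the mean

$$v_0+\varphi\langle z_i,\theta\rangle,$$

using a graph that depends only on the arms $z_1,\dots,z_K$.

The environment simulates the Gaussian game privately. When mixer $i$ returns $r_t$, it draws $g\sim\mathcal N(\langle z_i,\theta\rangle,1)$ conditioned on $\mathbf 1\{g>\tau\}=r_t$, and records $g$ as the reward of arm $i$. When an anchor is played, it records an unconditioned sample from arm $1$. Let $Z$ be the regret in this simulated game.

Suppose $\|\theta\|_\infty\le\log T$, and put $\mu=n\log T/\sqrt T$. Then

$$|\langle z_i,\theta\rangle|\le\mu,\qquad|\varsigma\theta_j|=O(\mu),\qquad0\le Z\le2T\mu.$$

By (5.1) and Lemma D.1, the values of $y$ lie in $[0,1]$ and Assumption 5.1 holds. Every anchor is worse than every mixer by a positive constant.

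*Limiting anchor pulls.* Modify the learner so that it always plays mixer $1$ after its $\lceil T^{2/3}\rceil$-th anchor pull. Couple the original and modified learners up to that time. The original regret is then at least $\varphi Z$, where $Z$ refers to the modified learner. Indeed, each anchor pull costs more than any gap between mixers. If the limit is reached, the original learner has already paid $\Omega(T^{2/3})$, which exceeds $2\varphi T\mu$.

*Comparison with the Gaussian game.* Define an ideal process in which mixer $i$ has mean $\mathbb P(\mathcal N(\langle z_i,\theta\rangle,1)>\tau)$ and every anchor has mean $1/(4(1+\alpha))$. In this process, the modified learner is a valid learner for the Gaussian game. So $\mathbb EZ=\Omega(\sqrt{nT\sqrt K})$. Since $Z\le2n\sqrt T\|\theta\|_\infty$, the event $\|\theta\|_\infty>\log T$ contributes only $O(1)$.

For each remaining $\theta$, the real and ideal Bernoulli means are bounded away from $0$ and $1$. They differ by $O(\mu^2)$ at mixers and by $O(\mu)$ at anchors. All other conditional laws agree. The divergence between the two processes is therefore $O(T\mu^4+T^{2/3}\mu^2)$. By Pinsker's inequality, their expectations of $Z$ differ by

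$$O\big(T\mu(\sqrt T\mu^2+T^{1/3}\mu)\big)=O\big(n^3\log^3T+n^2T^{1/3}\log^2T\big).$$

This is $o(\sqrt T)$ because $n^{13}\le T$. Averaging over $\theta$ gives a fixed function $y$ with the required regret. Together with Lemma D.4, this proves the theorem. ∎

**Remark D.1.** These instances repeat contexts, so $\mathbf H$ is singular. The lower bounds persist if $\mathbf H\succ0$ is required. Extend $y$ to its minimum-norm kernel interpolant, and perturb the contexts so that no two are parallel. This makes $\mathbf H$ positive definite (see [20]) and preserves the norm bound. By continuity, the log-determinant and the reward means change by arbitrarily little.

## E Proof of Theorem 5.3

**Upper bound.** The sets $\mathcal C_{t,j}$ and the matrices $A_{t,j}$ depend only on the contexts, so they are deterministic. Fix $i\in\mathcal C_{t,j}\setminus\mathcal C_{t,j+1}$. For $s\le t$ and $a\in\mathcal C_{s,j}$, put $c_{s,a}=\phi_{t,i}^\top A_{t,j}^{-1}\phi_{s,a}$. The selection rule gives

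$$\sum_{s,a}c_{s,a}^2\le\|\phi_{t,i}\|_{A_{t,j}^{-1}}^2\le\frac{\tau_{t,j}}{k_{j+1}+1}\le\frac{2\tau_{t,j}}{k_j}.$$

Given the past, $X_s$ has the deterministic mean $\sum_ac_{s,a}\mathbf y_s[a]$. Its conditional second moment is at most $(Jk_j/\epsilon)\sum_ac_{s,a}^2$. These bounds sum to at most $V=2J\tau_{t,j}/\epsilon$. By (C.1) and Markov's inequality, with probability at least $1-2e^{-\iota}$,

$$\Big|\hat{\mathbf y}_t[i]-\sum_{s<t}\sum_ac_{s,a}\mathbf y_s[a]\Big|\le\varrho V+\iota/\varrho=2\sqrt{\iota V}.$$

The omitted terms with $s=t$ total at most $\sqrt{2\tau_{t,j}}$ in absolute value. With $\theta$ as in Appendix C,

$$\mathbf y_t[i]-\sum_{s\le t}\sum_ac_{s,a}\mathbf y_s[a]=\lambda\phi_{t,i}^\top A_{t,j}^{-1}\theta.$$

For $0\prec A'\preceq A$, we have $A^{-1}(A-A')A^{-1}\preceq A'^{-1}-A^{-1}$. The squared bias terms therefore telescope:

$$\sum_t\sum_{i\in\mathcal C_{t,j}}\big(\lambda\phi_{t,i}^\top A_{t,j}^{-1}\theta\big)^2\le\lambda S^2.$$

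By (C.2) and $\lambda\le1$, we also have $\sum_t\tau_{t,j}\le\log\det(I+\mathbf H/\lambda)\le\Gamma/\lambda$. Take a union bound over $t$ and $i$, and sum over the levels. With probability at least $1-\delta/2$,

$$\sum_t\|\hat{\mathbf y}_t-\mathbf y_t\|_\infty^2\lesssim J^2\iota\Big(\frac\Gamma{\lambda\epsilon}+\lambda S^2\Big)\lesssim J^2\iota\Big(\frac\Gamma\epsilon+S\sqrt{\frac\Gamma\epsilon}\Big)\lesssim\frac{J^2\iota\mathcal R^2}T.$$

The last step uses $\mathcal R^3\ge\Gamma T^2$ and $\mathcal R^5\ge S^2\Gamma T^3$.

The row sums of $M_t$ are at most one, so a round without exploration costs at most $2\|\hat{\mathbf y}_t-\mathbf y_t\|_\infty$. With probability at least $1-e^{-\iota}$, at most $2\epsilon T+\iota$ rounds explore. Cauchy–Schwarz gives the stated bound.

**Lower bound.** Use Lemmas D.1 and D.2. For each $j\in[n]$, spend $\ell=\lfloor T/n\rfloor$ rounds on two anchors with contexts $x_j$ and $x_0$, and two mixers with context $x_\star$. Each mixer puts all its weight on a different anchor. Let $\Delta_j=\pm\Delta$ with independent uniform signs, where $\Delta=\ell^{-1/3}/8$.

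The sign determines which mixer is better, by a margin of order $\Delta$. Only the anchor $x_j$ gives information about it, and each anchor pull costs a positive constant.

Fix the other signs. If $x_j$ is pulled at least $c/\Delta^2$ times in expectation under the positive sign, the phase costs $\Omega(\Delta^{-2})$ on average. Otherwise the laws under the two signs are within total variation $1/2$, and the phase costs $\Omega(\ell\Delta)$. Both quantities have order $\ell^{2/3}$, so the total regret is $\Omega(n^{1/3}T^{2/3})$.

Here $\sum_j\Delta_j^2\le n^{5/3}T^{-2/3}$. By Lemma D.1 and (5.1), both of the following choices satisfy Assumption 5.1:

$$(b,n)=\big(b_0,\lfloor c\bar d\rfloor\big),\qquad(b,n)=\Big(\frac\Gamma{2T},\ \big\lfloor c(S^2\Gamma)^{3/5}T^{-1/5}\big\rfloor\Big).$$

They give the two terms of the lower bound. If the second value of $n$ is zero, the second term is $O(T^{2/3})$ and is covered by the first. ∎
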